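# Simpler Analyses of Random Sampling for Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the main theorem of Gupta, Kumar and Roughgarden (STOC 2003), and derive their other two approximation guarantees from it. Let $\rho_{ST}$ denote the approximation ratio of the Steiner tree subroutine.

- Their sampling algorithm for *connected facility location* (without opening costs) is a $(2+\rho_{ST})$-approximation, for arbitrary non-negative demand weights. Our bound on its connection cost uses only the triangle inequality and the waiting time for a coin to show heads. It needs no minimum spanning tree, Euler tour, cost shares or conditioning.
- Their $(4+\rho_{ST})$ guarantee for *virtual private network design*, with integral thresholds, follows from two explicit traffic matrices.
- For *single-sink buy-at-bulk* with splittable flow, a different and simpler algorithm has ratio $12(2+\rho_{ST})$. For $\rho_{ST}=1.55$ this is $42.6$, against their $72.8$.

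## Keywords

Random sampling, rent-or-buy, buy-at-bulk, approximation algorithms

## 1. INTRODUCTION

Gupta, Kumar and Roughgarden [8] showed that connecting a random sample of the demands gives good solutions to three network design problems. We reprove their guarantees by more elementary arguments, and begin by stating the problems.

Throughout, $G=(V,E)$ is a connected undirected graph with edge costs $c_e\ge 0$ and shortest-path distance $\ell$. We write $\ell(v,F)$ for the distance from $v$ to a set $F$, and $c(H)$ for the total cost of a subgraph $H$. Demands are located at vertices, and several may share a vertex. Guarantees for randomized algorithms hold in expectation.

**Connected Facility Location** (CFL). The input has a set $D$ of demands with weights $d_j\ge0$, and a number $M>0$. A solution opens a nonempty set $F\subseteq V$ and buys a tree $T$ containing $F$. It pays the *Steiner cost* $M\,c(T)$ and the *connection cost* $\sum_j d_j\,\ell(j,F)$. In the *rooted* version, also called single-sink rent-or-buy, a given vertex $r$ must be opened.

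**Virtual Private Network Design** (VPND). Each demand has integral thresholds on the traffic it may send and receive. A traffic matrix obeying them is *valid*. A solution fixes a path for each ordered pair of demands, and capacities $u_e$ under which these paths can carry any valid matrix. It pays $\sum_e c_eu_e$.

**Single-Sink Buy-at-Bulk Network Design** (SSBB). Each demand $j$ must send $d_j>0$ units to a root $r$. There is a list of cable types, each with a capacity $u>0$ and a price $\sigma>0$. Laying one such cable on edge $e$ costs $\sigma c_e$. We want the cheapest collection of cables that carries all the demands at once. As in [8], flow may split.

### *Our Results*

Fix a $\rho_{ST}$-approximation algorithm for Steiner tree. Robins and Zelikovsky [10] give one with $\rho_{ST}=1.55$.

1. We prove that the algorithm SIMPLECFL of [8] is a $(2+\rho_{ST})$-approximation for CFL. This is Theorem 2.1 of [8], with the same algorithm and constant, and with weights handled directly. The proof is our main contribution. It is contained in Section 2.1 and invokes no other result.

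2. We deduce that the algorithm SIMPLEVPN of [8] is a $(4+\rho_{ST})$-approximation for VPND. This is Theorem 3.5 of [8].

3. We obtain a $12(2+\rho_{ST})$-approximation for SSBB, which improves on the ratio in Theorem 4.5 of [8]. Here we replace their algorithm rather than reanalyze it. The one outside fact used is the integrality of minimum-cost circulations.

### *Related Work*

The Steiner cost of SIMPLECFL is easy to bound, and we keep the argument of [8] for it. The substance of the theorem is the bound on the connection cost, for which we know three earlier approaches.

- The original proof [8] (see also [13, Section 12.2]) reveals the coins adaptively, in the order of Prim's algorithm. It compares renting with buying at each step. It then uses the factor 2 between spanning and Steiner trees, followed by the bound on the Steiner cost.
- The journal version [7] replaces the adaptive process by strict cost shares, charging each sampled demand for its parent edge in a minimum spanning tree. Shmoys and Talwar [11] use a similar argument for the a priori TSP. This is the shortest earlier route we know. It needs the spanning tree, the factor-2 theorem, a conditioning step that turns cost shares into rent, and again the bound on the Steiner cost.
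- Core detouring [3] arranges the demands along an Euler tour of the optimal tree and routes each to a sampled demand nearby on the tour. A recent weighted version [14] splits the demands into small units, lists these in depth-first order, and couples two sampling processes. This approach takes more work, and gives better constants than [8] or our proof.

Our bound on the connection cost builds no tree or tour, and does not use the bound on the Steiner cost. It consists of one deterministic inequality, valid for every sample, and one waiting-time estimate. The estimate is the one that Thorup and Zwick [12] use for the size of a *bunch* in a distance oracle. What we add is inequality (2.2), which bounds the connection cost by the bunches along the optimal tree. We have not seen it used before.

Better ratios are known for the other two problems as well [2, 5]. Grandoni, Rothvoß and Sanità [5] reduce VPND to rent-or-buy by way of König's theorem. Lemma 3.1 uses their reduction, with an explicit traffic matrix in place of that theorem. Lemma 3.2 is a compressed form of an averaging argument from [8]; see also [2].

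For SSBB, the best earlier ratio we know is about $20.4$ [5]. Our algorithm borrows the geometric pruning of cable types from Guha, Meyerson and Munagala [6], and the use of a tree to absorb remainders from Hassin, Ravi and Salman [9]. The closest work is that of Goel and Post [4], who also combine separately computed rent-or-buy solutions. They join them inductively by light approximate shortest-path trees, and obtain one tree that is good for all concave costs. We treat only the given cable costs, and can join the solutions by a telescoping sum. That sum mirrors the proof of the fundamental lemma of interpolation theory [1, Section 3.3].

### *Organization*

Section 2 proves the main theorem. Sections 3 and 4, which are independent of each other, apply it to VPND and SSBB.

## 2. CONNECTED FACILITY LOCATION

It suffices to treat the rooted problem, since we can run the algorithm from every root and keep the cheapest output.

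Fix a root $r$ and an optimal solution opening it. Let $T^*$ be its tree, and let $j^*$ be the open vertex serving demand $j$. Its connection cost and total cost are
$$C^*=\sum_j d_j\,\ell(j,j^*),\qquad Z^*=C^*+M\,c(T^*).$$

### 2.1 The Algorithm SIMPLECFL

The algorithm of [8] is as follows.

C1. Independently *mark* each demand $j$ with probability $p_j=\min\{1,d_j/M\}$. Let $F$ consist of $r$ and the marked demands.

C2. Open $F$, and buy a $\rho_{ST}$-approximate Steiner tree for it.

C3. Serve every demand from a nearest vertex of $F$.

**THEOREM 2.1** ([8]). *The expected cost of* SIMPLECFL *is at most $(2+\rho_{ST})Z^*$.*

The theorem is the sum of the following two lemmas.

**LEMMA 2.2.** *The expected Steiner cost is at most $\rho_{ST}Z^*$.*

PROOF. Add to $T^*$ a shortest path from $j$ to $j^*$ for each marked $j$. The resulting graph connects $F$, and its expected cost is at most $c(T^*)+\sum_j p_j\,\ell(j,j^*)\le Z^*/M$. Step (C2) pays at most $\rho_{ST}M$ times the cost of this graph. □

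**LEMMA 2.3.** *The expected connection cost is at most $2Z^*$.*

PROOF. Call a demand $j$ *near* a vertex $v$ if $\ell(v,j)<\ell(v,F)$. Let $W(v)$ be the total weight of the demands near $v$.

Fix $v$, and number the demands by nondecreasing distance from it. Demand $k$ can be near $v$ only if none of $1,\dots,k$ is marked. Since $d_k(1-p_k)\le Mp_k$,
$$\mathbf E[W(v)]\;\le\;\sum_k d_k\prod_{i\le k}(1-p_i)\;\le\;M\sum_k\mathbf{Pr}[k\text{ is the first marked demand}]\;\le\;M.\tag{2.1}$$

Now root $T^*$ at $r$, and let $c_v$ be the cost of the edge from $v$ to its parent, with $c_r=0$. Given a demand $j$, start at $j^*$ and climb $T^*$, stopping at the first vertex $w$ that $j$ is not near. Such a vertex exists, because no demand is near $r$. We have $\ell(w,F)\le\ell(j,w)$, and $j$ is near every vertex that the climb has left. Therefore
$$\ell(j,F)\;\le\;\ell(j,w)+\ell(w,F)\;\le\;2\,\ell(j,w)\;\le\;2\,\ell(j,j^*)+2\sum_{v\in T^*:\ j\text{ near }v}c_v.$$
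Multiplying by $d_j$ and summing over $j$ gives
$$\sum_j d_j\,\ell(j,F)\;\le\;2C^*+2\sum_{v\in T^*}c_v\,W(v).\tag{2.2}$$
By (2.1), the right side has expectation at most $2C^*+2M\,c(T^*)=2Z^*$. □

This completes the proof of the main theorem.

### 2.2 Extensions

The applications compare SIMPLECFL with a flow rather than with a CFL solution. The following standard fact allows this.

**LEMMA 2.4.** *Suppose that edge capacities $x_e$ suffice to send $d_j$ units from every demand $j$ to $r$ simultaneously, with splitting allowed. Then*
$$Z^*\le\sum_e c_e\min\{M,x_e\}.$$

PROOF. Let $B=\{e:x_e\ge M\}$. Reset the lengths of the edges in $B$ to zero, and route all demands to $r$ along a shortest-path tree for the new lengths. Let $y_e$ be the resulting loads. No flow is cheaper for these lengths, so $\sum_{e\notin B}c_ey_e\le\sum_{e\notin B}c_ex_e$.

Loads in the tree do not decrease toward $r$. Hence $r$ and the edges with $y_e\ge M$ form a subtree. Buying this subtree and opening its vertices gives a solution of cost at most
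$$\sum_e c_e\min\{M,y_e\}\;\le\;M\,c(B)+\sum_{e\notin B}c_ey_e\;\le\;\sum_e c_e\min\{M,x_e\}.\qquad\square$$

## 3. VPN DESIGN

As in [8], we split the demands into a set $S$ of unit *senders* and a set $R$ of unit *receivers*. Copies at one vertex use the same paths and can be processed together. By symmetry we assume $1\le|S|\le|R|$, and we put $M=|S|$. The algorithm SIMPLEVPN of [8] can be stated as follows.

V1. Draw a uniformly random sender $s$.

V2. Run Steps (C1) and (C2) with root $s$, unit demands $R$ and parameter $M$, obtaining a set $F$ and a tree $T$. Reserve capacity $M$ on each edge of $T$.

V3. For each sender or receiver outside $T$, add one unit of capacity along a shortest path to $F$, called its *access path*.

Route each sender–receiver pair on a simple path within the union of $T$ and their access paths. A valid matrix has at most $M$ units of traffic in all, so the edges of $T$ have enough capacity. Traffic on any other edge belongs to a sender or receiver whose access path contains that edge, and each of these has reserved a unit there. The solution is thus feasible.

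In this section $Z^*$ is the cost of an optimal VPND solution, with paths $P_{sj}$ and capacities $u_e$.

**LEMMA 3.1.** *The capacity on $T$ and on the receivers' access paths has expected cost at most $(2+\rho_{ST})Z^*$.*

PROOF. Let $x_e(s)$ be the number of receivers $j$ with $e\in P_{sj}$. By Theorem 2.1 and Lemma 2.4, the expected cost for a given root $s$ is at most $(2+\rho_{ST})\sum_e c_e\min\{M,x_e(s)\}$. It remains to show that every edge $e$ satisfies
$$\frac1M\sum_{s\in S}\min\{M,x_e(s)\}\le u_e.\tag{3.1}$$

Put traffic $1/\max\{M,x_e(s)\}$ on each pair $(s,j)$ with $e\in P_{sj}$, and none on other pairs. Sender $s$ sends $\min\{M,x_e(s)\}/M\le1$. Each receiver gets at most $1/M$ from each of the $M$ senders. So the matrix is valid. All of its traffic crosses $e$, which gives (3.1). □

**LEMMA 3.2.** *The senders' access paths have expected cost at most $2Z^*$.*

PROOF. Traffic $1/|R|$ on every sender–receiver pair is valid, so $\sum_{s\in S,\,j\in R}\ell(s,j)\le|R|\,Z^*$. Since the root lies in $F$, the expected cost is at most
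$$\frac1M\sum_{s,s'\in S}\ell(s,s')\;\le\;\frac1{M|R|}\sum_{s,s'\in S}\sum_{j\in R}\bigl(\ell(s,j)+\ell(s',j)\bigr)\;=\;\frac2{|R|}\sum_{s\in S,\,j\in R}\ell(s,j)\;\le\;2Z^*.\qquad\square$$

Adding the two bounds gives the guarantee, which is $5.55$ for $\rho_{ST}=1.55$.

**THEOREM 3.3** ([8]). SIMPLEVPN *is a $(4+\rho_{ST})$-approximation algorithm for* VPND *with integral thresholds.*

## 4. SINGLE-SINK BUY-AT-BULK NETWORK DESIGN

The algorithm of [8] aggregates demand in stages, each working on the random output of the last. We instead solve several CFL instances independently, all on the original demands, and send flow from each solution to the next.

### 4.1 Notation and Preliminaries

The *rate* of a cable type is $\delta=\sigma/u$. The *length* $|\varphi|$ of a flow $\varphi$ is the sum over edges of $c_e$ times the amount of flow on $e$. Its *supply* at a vertex is the outflow minus the inflow.

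We use the integrality theorem for circulations: if a directed network with finite integral lower and upper bounds has a feasible circulation, then it has an integral one of minimum cost, which can be found in polynomial time.

**LEMMA 4.1.** *Let $\varphi$ be a flow whose supplies vanish outside a connected subgraph $H$. Fix a cable type with price $\sigma$ and rate $\delta$. In polynomial time we can lay cables of this type, at cost at most $\sigma\,c(H)+\delta|\varphi|$, that carry a flow with the same supplies as $\varphi$.*

PROOF. Measure flow in units of the cable's capacity, so that $\delta=\sigma$. Add a parallel copy, of cost zero, of each edge of $H$. Since $H$ is connected, there is a flow $\psi$ on the copies such that $\varphi+\psi$ is a circulation.

Orient each edge along its net flow, and take the floor and ceiling of that flow as its bounds. The integrality theorem gives an integral circulation $\varphi'+\psi'$, with $\varphi'$ on the original edges and $\psi'$ on the copies. It satisfies $|\varphi'|\le|\varphi|$, and $\psi'$ differs from $\psi$ by at most 1 on each copy.

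The flow $\varphi'+(\psi'-\psi)$ has the supplies of $-\psi$, which are those of $\varphi$. It is carried by $\varphi'_e$ cables on each edge $e$, plus one more on each edge of $H$. □

Next we prune the cable types. Give each type the *label* $(\hat\sigma,\hat\delta)$ obtained by rounding its price and its rate up to integer powers of 2. The cables themselves are unchanged. Keep one type for each coordinatewise minimal label, and number the kept types $1,\dots,k$ by increasing $\hat\sigma$. Minimal labels are incomparable, so
$$\hat\sigma_{t+1}\ge2\hat\sigma_t,\qquad \hat\delta_{t+1}\le\hat\delta_t/2\qquad(1\le t<k).\tag{4.1}$$

Put $\hat\sigma_0=\hat\delta_{k+1}=0$ and $\hat\delta_0=\hat\sigma_{k+1}=\infty$, with the convention $\infty\cdot0=0$. For $1\le t\le k+1$ define
$$a_t=\hat\sigma_{t-1}+\hat\sigma_t,\qquad b_t=\hat\delta_{t-1}+\hat\delta_t,$$
and let
$$h(x)=\sum_{t=1}^{k+1}\min\{a_t,b_tx\}.$$
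Each summand is subadditive on $x\ge0$ and vanishes at zero, so the same holds for $h$.

### 4.2 The Algorithm LAYEREDSSBB

S1. Let $F_1=D\cup\{r\}$, and let $T_1$ be a $\rho_{ST}$-approximate Steiner tree for it. Let $F_{k+1}$ and $T_{k+1}$ consist of $r$ alone.

S2. For $2\le t\le k$, run SIMPLECFL with root $r$ and $M=a_t/b_t$, obtaining a set $F_t$ and a tree $T_t$.

S3. Let $\pi_t(j)$ be a vertex of $F_t$ nearest to $j$, with $\pi_1(j)=j$. For $1\le t\le k$, let $\varphi_t$ be the flow that sends $d_j$ units along a shortest path from $\pi_t(j)$ to $\pi_{t+1}(j)$, for every $j$. Apply Lemma 4.1 to $\varphi_t$, with cable type $t$ and $H=T_t\cup T_{t+1}$.

The graph $H$ is connected because both trees contain $r$. The supplies of the $k$ flows telescope, so their sum sends $d_j$ units from each $j$ to $r$. Each flow has its own cables, and so the solution is feasible.

Let $x_e$ be the total capacity that an optimal solution lays on $e$.

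**LEMMA 4.2.** *The expected cost of the algorithm is at most $(2+\rho_{ST})\sum_e c_e\,h(x_e)$.*

PROOF. Put $C_t=\sum_j d_j\,\ell(j,F_t)$, and note that $C_1=0$ and $c(T_{k+1})=0$. The triangle inequality gives $|\varphi_t|\le C_t+C_{t+1}$. By Lemma 4.1, the total cost is at most
$$\sum_{t=1}^k\Bigl(\hat\sigma_t\bigl(c(T_t)+c(T_{t+1})\bigr)+\hat\delta_t(C_t+C_{t+1})\Bigr)=\sum_{t=1}^{k+1}\bigl(a_t\,c(T_t)+b_tC_t\bigr).$$
We claim that term $t$ on the right has expectation at most $(2+\rho_{ST})\sum_e c_e\min\{a_t,b_tx_e\}$.

- For $2\le t\le k$, this is Theorem 2.1 with Lemma 2.4, multiplied by $b_t$.
- For $t=1$, it holds because the edges with $x_e>0$ connect $D$ to $r$.
- For $t=k+1$, it holds because $\sum_j d_j\,\ell(j,r)\le\sum_e c_ex_e$.

Summing over $t$ proves the lemma. □

**LEMMA 4.3.** *Every cable type, kept or not, with capacity $u$ and price $\sigma$ satisfies $h(u)\le12\sigma$.*

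PROOF. Let $(\hat\sigma,\hat\delta)$ be its label. Some kept type $m$ has $\hat\sigma_m\le\hat\sigma$ and $\hat\delta_m\le\hat\delta$. By (4.1),
$$\sum_{t\le m}a_t=\hat\sigma_m+2\sum_{t<m}\hat\sigma_t\le3\hat\sigma,\qquad\sum_{t>m}b_t=\hat\delta_m+2\sum_{t>m}\hat\delta_t\le3\hat\delta.$$
Hence $h(u)\le3(\hat\sigma+\hat\delta u)\le 6(\sigma+\delta u)=12\sigma$. □

**THEOREM 4.4.** LAYEREDSSBB *is a $12(2+\rho_{ST})$-approximation algorithm for* SSBB *with splittable flow.*

PROOF. By subadditivity and Lemma 4.3, $c_e\,h(x_e)$ is at most 12 times what the optimal solution spends on $e$. Now apply Lemma 4.2. □

*Remark.* The standard device of a randomly shifted grid lowers the constant. Round the labels up to the grid $\{\beta^{\theta+i}:i\in\mathbb Z\}$, where $\beta>1$ and $\theta$ is uniform in $[0,1)$. The factor 3 in Lemma 4.3 becomes $(\beta+1)/(\beta-1)$, and rounding multiplies each number by $(\beta-1)/\ln\beta$ in expectation. Thus $\mathbf E[h(u)]\le2\sigma(\beta+1)/\ln\beta$, which is below $7.19\,\sigma$ for $\beta=3.6$.

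Moreover, the proof of Lemma 4.2 allows Step (S2) to use any $\alpha$-approximation for rooted CFL with $\alpha\ge\rho_{ST}$. The ratio is then $7.19\,\alpha$. The known value $\alpha=2.8$ [3, 4] gives $20.14$.

## 5. CONCLUSIONS

The connection cost of SIMPLECFL is governed by a local fact: the demands closer to a vertex than the sample is have expected weight at most $M$. Inequality (2.2) holds for every set $F$ containing the root, however it was chosen. Does it lead to a simple deterministic algorithm? Can a refinement of the climb recover the constants of core detouring? Is there a similar argument for multicommodity rent-or-buy, where there is no root to climb toward?

## 6. REFERENCES

[1] Jöran Bergh and Jörgen Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[2] Friedrich Eisenbrand, Fabrizio Grandoni, Gianpaolo Oriolo, and Martin Skutella. New approaches for virtual private network design. *SIAM Journal on Computing*, 37(3):706–721, 2007.

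[3] Friedrich Eisenbrand, Fabrizio Grandoni, Thomas Rothvoß, and Guido Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8):709–726, 2010.

[4] Ashish Goel and Ian Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing*, 8:351–368, 2012.

[5] Fabrizio Grandoni, Thomas Rothvoß, and Laura Sanità. From uncertainty to nonlinearity: Solving virtual private network via single-sink buy-at-bulk. *Mathematics of Operations Research*, 36(2):185–204, 2011.

[6] Sudipto Guha, Adam Meyerson, and Kamesh Munagala. A constant factor approximation for the single sink edge installation problems. In *Proceedings of the 33rd STOC*, pages 383–388, 2001.

[7] Anupam Gupta, Amit Kumar, Martin Pál, and Tim Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

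[8] Anupam Gupta, Amit Kumar, and Tim Roughgarden. Simpler and better approximation algorithms for network design. In *Proceedings of the 35th STOC*, pages 365–372, 2003.

[9] Refael Hassin, R. Ravi, and F. Sibel Salman. Approximation algorithms for a capacitated network design problem. In *Proceedings of APPROX*, pages 167–176, 2000.

[10] Gabriel Robins and Alexander Zelikovsky. Improved Steiner tree approximation in graphs. In *Proceedings of the 11th SODA*, pages 770–779, 2000.

[11] David Shmoys and Kunal Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *Proceedings of the 13th IPCO*, pages 331–343, 2008.

[12] Mikkel Thorup and Uri Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.

[13] David P. Williamson and David B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

[14] Jingyang Zhao and Mingyu Xiao. Constant-factor approximations for capacitated-cable facility location with multiple cable types. arXiv:2612.12877, 2026.
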